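\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\OPT}{OPT}

\title{Parallel Up-Concave and Robust Submodular Maximization\\ over Symmetric Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds of parallel oracle queries are needed to maximize a monotone up-concave function, such as a robust DR-submodular objective, over a convex set in $\R^d_+$. We propose an accelerated continuous greedy method that uses only function values and attains the ratio $1-1/e-\epsilon$ without smoothness or concavity. Together with a lower bound, it determines the best ratio attainable in $r$ rounds, up to logarithmic factors, for every $r$ and every permutation-invariant constraint set. For the cardinality polytope with budget $k$, this ratio is $\widetilde\Theta(\min\{1,(k+k^{1/2}r^{3/2}+r^2)/d\})$. When $k$ is at most a small constant times $d$, reaching $1-1/e-\epsilon$ takes $\widetilde\Theta(\min\{d^{1/2},(d^2/k)^{1/3}\})$ rounds. Over an $\ell_p$ ball it takes $\widetilde\Theta(d^{1/(1+\min\{p,2\})})$ rounds. Over any convex set $\widetilde O(\sqrt d)$ rounds suffice, and distributionally robust maximization under Wasserstein ambiguity can require this many.
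\end{abstract}

\section{Introduction.}

Many objectives in budget allocation, data summarization and influence maximization have diminishing returns. In continuous domains this property is modelled by DR-submodularity. For a monotone DR-submodular function, the continuous greedy algorithm attains the ratio $1-1/e$, which is optimal in general \cite{bian,ccpv}.

When the objective is uncertain, one maximizes the worst case over a family of such functions, or over a family of distributions on them \cite{krause,staib,wilder}. The resulting objective need not be smooth or DR-submodular. It is still \emph{up-concave}, that is, concave along nonnegative directions. Lee, Ho-Nguyen and Lee \cite{lhl} showed that this weaker property supports constant-factor guarantees for non-smooth and H\"older-smooth objectives, and they applied it to robust and Wasserstein distributionally robust problems.

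Every iteration of their methods solves an inner worst-case problem, and the next iteration has to wait for the answer. It is natural to solve many inner problems at once and to count only the rounds. For a single DR-submodular function this is very effective: polylogarithmically many rounds suffice under packing or matroid constraints \cite{cq,env}. We ask how much of this speed-up survives when only up-concavity is left, and how the answer depends on the constraint set.

\paragraph{Our contributions.} We answer this question, up to logarithmic factors, for every constraint set that is invariant under permutations of the coordinates. Below, a round contains polynomially many queries. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log d$ and the dependence on fixed $\epsilon$ and $p$.
\begin{itemize}
\item We give an accelerated continuous greedy method for arbitrary nonnegative monotone up-concave functions. Its number of rounds adapts to the constraint set (Theorem~\ref{thm:alg}). Over any compact convex set it attains the ratio $1-1/e-\epsilon$ in $O(\epsilon^{-5/2}\sqrt{d\log d})$ rounds.

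\item Let $\X$ be permutation-invariant, and let $\lambda_j$ be the largest level that $j$ coordinates of a point of $\X$ can reach together. We prove that the best ratio attainable in $r$ rounds is $\widetilde\Theta(\min\{1,A_\X(r)\})$, where
\begin{equation}\label{eq:A}
A_\X(r):=\min_{j\in[d]}\Big(1+\frac{r^{3/2}}{j^{1/2}}+\frac{r^2}{j}\Big)\frac{\lambda_d}{\lambda_j}
\end{equation}
(Theorem~\ref{thm:tradeoff}). The lower bound holds for robust affine objectives and also for smooth ones.

\item Over the polytope $\{x\in[0,1]^d:\one^\top x\le k\}$, with $k$ at most a small constant times $d$, we show that the ratio $1-1/e-\epsilon$ takes $\widetilde\Theta(\min\{d^{1/2},(d^2/k)^{1/3}\})$ rounds. Thus a robust objective needs exponentially more rounds than a single DR-submodular one, and beyond $k=\sqrt d$ a larger budget makes the problem easier. We also determine the exponent for every $\ell_p$ ball (Corollary~\ref{cor:examples}).

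\item We show that the Wasserstein model of \cite{lhl} can require $\Omega(\sqrt{d/\log d})$ rounds. This holds even if the ambiguity set is known and individual scenarios may be evaluated (Theorem~\ref{thm:wass}).
\end{itemize}
As is usual in this area, we count rounds of oracle queries and allow sequential computation between them. We have not optimized the logarithmic factors, the dependence on $\epsilon$, or the polynomial number of queries in a round.

\section{Related work.}

Wilder \cite{wilder} isolated up-concavity and combined it with randomized smoothing \cite{dbw} to treat robust objectives. Lee, Ho-Nguyen and Lee \cite{lhl} obtained the ratio $1-1/e$ for H\"older-smooth up-concave functions and $1/2$ for non-smooth ones. Gradient methods reach $1-1/e$ through non-oblivious surrogates \cite{zhang}, and Pedramfar and Aggarwal \cite{pa24,pa26} extended this approach to up-concave and more general classes. These methods are sequential, and their additive errors scale with Lipschitz or smoothness constants. Our guarantees are multiplicative and involve no such constants.

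Balkanski and Singer \cite{bs} initiated the study of rounds in submodular maximization and proved a lower bound of $\Omega(\log d/\log\log d)$. Li, Liu and Vondr\'ak \cite{llv} showed that more rounds are needed as the ratio approaches $1-1/e$. Chekuri and Quanrud \cite{cq} and Ene, Nguyen and Vladu \cite{env} gave polylogarithmic upper bounds in the continuous setting, building on parallel solvers for positive linear programs \cite{ln}. Such solvers access all constraints through matrix--vector products; see \cite{dk} for the complexity of that model. It is remarked in \cite{cq} that the method there needs only ``monotone concavity.'' Theorem~\ref{thm:lower} shows that this cannot be read as monotonicity and up-concavity alone, even for smooth functions.

The closest techniques come from parallel convex optimization. Nemirovski \cite{nem} proved a lower bound of order $d^{1/3}$, up to logarithms, on the cube. Other geometries are treated in \cite{dg,nsb}. Bubeck et al.\ \cite{bjlls} observed that one round of samples reveals a Gaussian smoothing of the objective on a whole ball. They accelerated over such balls, an idea developed further in \cite{ball,resque}. For convex functions that are $1$-Lipschitz in $\ell_\infty$ and have a minimizer of Euclidean norm $R$, Chakrabarty et al.\ \cite{cgjs} obtained additive error $\epsilon$ in $\widetilde O((R/\epsilon)^{2/3})$ rounds. On the rescaled cardinality polytope, $R=d/\sqrt k$, so their rate is the convex counterpart of our bound $(d^2/k)^{1/3}$. Their analysis needs convexity, and their rate exceeds ours when $k\ll\sqrt d$.

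We take smoothing and the reuse of samples from this line of work. The gradient at the end of a step was used by Ene et al.\ \cite{env}, and in a related way by Cutkosky \cite{cutkosky}. Our trust regions are Dikin ellipsoids \cite{dikin}. The new step is to restrict the \emph{change of direction} of continuous greedy in this moving metric. This allows acceleration without concavity, and it charges each coordinate the smaller of a quadratic and a linear cost (Lemma~\ref{lem:regret}). Our lower bounds use staircases of random blocks in the tradition of \cite{kuw,nem}, and a chain of hidden directions as in \cite{cdhs}.

\section{Problem setting.}

We consider
\begin{equation}\label{eq:P}
\OPT:=\sup_{x\in\X}F(x),
\end{equation}
where $d\ge2$ and $\X\subseteq\R^d_+$ is compact, convex and contains a strictly positive vector. The set $\X$ is known, while $F$ is accessed through an oracle.

\subsection{Motivation: robust objectives and their oracles.}

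Let $f(\cdot,\xi)$, $\xi\in\Xi$, be nonnegative monotone DR-submodular functions. The robust and distributionally robust objectives studied in \cite{lhl} are
\begin{equation}\label{eq:robust}
F(x)=\inf_{\xi\in\Xi}f(x,\xi)
\qquad\text{and}\qquad
F(x)=\inf_{P:\,W_2(P,Q)\le\theta}\E_{\xi\sim P}[f(x,\xi)],
\end{equation}
where $W_2$ is the $2$-Wasserstein distance and $Q$ is a reference distribution. A DR-submodular function is concave along nonnegative directions \cite{bian}, and expectations and infima preserve this property. A query at $x$ solves the inner problem in \eqref{eq:robust}. It yields $F(x)$, a worst case, and the gradient of that worst case in $x$.

\subsection{Definitions and structural assumptions.}

\begin{definition}
A function $F:\R^d_+\to\R_+$ is \emph{admissible} if it is monotone and up-concave. That is, $F(x)\le F(y)$ whenever $x\le y$, and $t\mapsto F(x+tv)$ is concave on $[0,\infty)$ for all $x,v\in\R^d_+$.
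\end{definition}

A function with these properties on $[0,1]^d$ extends to the admissible function $F(x\wedge\one)$, because each coordinate of $t\mapsto(x+tv)\wedge\one$ is concave and nondecreasing. By monotonicity we may replace $\X$ by its down-closure in $\R^d_+$. We therefore assume that $\X$ is down-closed.

\begin{definition}
An \emph{$(r,N)$-algorithm} is a randomized algorithm that makes at most $r$ rounds of at most $N$ queries each and then returns a point $\hat x\in\X$. A query may be any point of $\R^d_+$ and may depend only on answers from earlier rounds. The algorithm has \emph{ratio} $\alpha$ if $\E F(\hat x)\ge\alpha\OPT$ for every admissible $F$. We write $\alpha_\X(r,N)$ for the supremum of attainable ratios.
\end{definition}

Our algorithm needs only the value $F(x)$. Our lower bound allows any \emph{local} oracle, meaning one that gives the same answer at $x$ for two functions that agree near $x$. This covers all derivatives and the set of up-super-gradients of \cite{lhl}. Our bounds on $\alpha_\X$ therefore hold for every local oracle that reports the value.

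Products, quotients, exponentials and logarithms of vectors are taken coordinatewise, and $\bar x:=\one^\top x/d$. Monotonicity, concavity along rays and $F(0)\ge0$ give
\begin{equation}\label{eq:scale}
y\ge\gamma x,\ \ \gamma\in[0,1]\quad\Longrightarrow\quad F(y)\ge\gamma F(x).
\end{equation}
In particular, $F$ is continuous on the open orthant. Let $c$ maximize $\sum_i\ln x_i$ over $\X$. The optimality condition for $c$ is
\begin{equation}\label{eq:center}
\sum_{i\in[d]}x_i/c_i\le d\qquad\text{for all }x\in\X.
\end{equation}

\begin{definition}
The set $\X$ is \emph{symmetric} if it is invariant under permutations of the coordinates. In this case we put $\lambda_j:=\max\{\lambda:\lambda(e_1+\dots+e_j)\in\X\}$ for $j\in[d]$.
\end{definition}

If $\X$ is symmetric, the $j$th largest entry of any $x\in\X$ is at most $\lambda_j$, by down-closedness. Averaging over permutations gives
\begin{equation}\label{eq:sym}
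\bar x\le\lambda_d\quad(x\in\X),\qquad c=\lambda_d\one,\qquad
\lambda_m\ge\lambda_j\min\{1,j/m\}\quad(j,m\in[d]).
\end{equation}

\section{Accelerated continuous greedy method.}\label{sec:alg}

In this section $\X$ need not be symmetric. Fix $\epsilon\in(0,1/50]$ and an integer $T\ge1/\epsilon$, and set
\[
\eta:=\frac{\epsilon}{\sqrt{2\ln(2d)}},\qquad
D:=\frac{\epsilon^2\eta^2T^3}{6},\qquad
\mu:=\frac{\epsilon T}{D},\qquad
\omega_t:=\Big(1+\frac1T\Big)^{t-1-T}.
\]
Note that $\omega_t\le\omega_{T+1}=1$ for $t\le T$.

\subsection{Smoothing.}

For a level $V>0$ and a point $y>0$, define
\[
F_V:=\min\{F/V,1\},\qquad G(y):=\E\big[F_V(ye^{\eta Z})\big],\qquad Z\sim\mathcal N(0,I_d).
\]
The noise is multiplicative, so \eqref{eq:scale} can take the place of a Lipschitz assumption.

\begin{lemma}\label{lem:smooth}
On the open orthant, $G$ is infinitely differentiable, monotone, up-concave and $[0,1]$-valued. Moreover, the following hold for $y>0$.
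\begin{enumerate}
\item[(a)] $|G(y)-F_V(y)|\le\epsilon$.
\item[(b)] With $Y=\operatorname{diag}(y)$, the matrix $Y\nabla^2G(y)Y$ has operator norm at most $3/\eta^2$.
\item[(c)] Let $b>0$, and suppose that $h:=\eta^{-1}\ln(y/b)$ satisfies $\|h\|_2\le1$. Then the random vector
\[
U:=\eta^{-1}F_V(be^{\eta Z})\,(Z-h)\exp\big(h^\top Z-\|h\|_2^2/2\big)
\]
satisfies $\E U=Y\nabla G(y)$ and $\E\|U\|_2^2\le6d/\eta^2$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}. In part (c), the query point $be^{\eta Z}$ does not depend on $y$. Hence one round of queries around $b$ serves for all nearby $y$.

\subsection{Convergence guarantees.}

Like continuous greedy, Algorithm~\ref{alg} moves by $y_t=y_{t-1}+v_t/T$ with $v_t\in\X$. Iteration $t$ uses the inner product
\[
\langle v,w\rangle_t:=\sum_{i\in[d]}\frac{v_iw_i}{y_{t-1,i}^2}
\]
and its norm $\|\cdot\|_t$. The algorithm samples around the point that it would reach by repeating its previous direction. It then corrects that direction using the subproblem
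\begin{equation}\label{eq:sub}
\max\Big\{T\,G\big(y_{t-1}+v/T\big)-\frac{\mu}{2\omega_t}\|v-v_{t-1}\|_t^2\ :\ v\in\X,\ \|v-v_{t-1}\|_t\le\eta T\Big\}.
\end{equation}
The step itself may be much longer than the radius of the sampled region. This causes no loss, because up-concavity bounds the gain of a step from below by the gradient at its endpoint.

\begin{algorithm}
\caption{Accelerated continuous greedy method for \eqref{eq:P}.}\label{alg}
\begin{algorithmic}
\STATE Query $F(c)$. If $F(c)=0$, return $c$.
\FOR{each $V=2^i\epsilon F(c)$ with $i=0,\dots,\lceil\log_2(2d/\epsilon)\rceil$, in parallel}
\STATE Set $y_0=\epsilon c$ and $v_0=0$.
\FOR{$t=1,\dots,T$}
\STATE In one round, query $F$ at independent copies of $b_te^{\eta Z}$, where $b_t=y_{t-1}+v_{t-1}/T$.
\STATE Compute an approximate stationary point $v_t$ of \eqref{eq:sub} as in Lemma~\ref{lem:step}.
\STATE Set $y_t=y_{t-1}+v_t/T$.
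\ENDFOR
\STATE Query $F$ at the candidate $y_T/(1+\epsilon)$.
\ENDFOR
\RETURN the best candidate $\hat x$.
\end{algorithmic}
\end{algorithm}

Each candidate is a convex combination of $c,v_1,\dots,v_T$, so it is feasible. Problem \eqref{eq:sub} need not be concave, but the following first-order condition is all that we use.

\begin{lemma}\label{lem:step}
From one round of $\mathrm{poly}(d,T,1/\epsilon)$ value queries, one can compute a feasible point $v_t$ of \eqref{eq:sub} with the following property. With probability at least $1-\epsilon/T$, there is $\nu_t\ge0$ such that
\begin{equation}\label{eq:kkt}
\nabla G(y_t)^\top(u-v_t)\le\Big(\frac{\mu}{\omega_t}+\nu_t\Big)\langle v_t-v_{t-1},u-v_t\rangle_t+\epsilon
\qquad\text{for all }u\in\X,
\end{equation}
and $\nu_t=0$ unless $\|v_t-v_{t-1}\|_t=\eta T$. The computation solves polynomially many concave quadratic programs over the feasible region of \eqref{eq:sub}.
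\end{lemma}

The proof runs a proximal gradient method with the estimator of Lemma~\ref{lem:smooth}(c) and is deferred to Appendix~\ref{app}. Our main lemma bounds the sum of the inner products in \eqref{eq:kkt}. For $w\in\R^d_+$, let
\[
\Psi_T(w):=\sum_{i\in[d]}\min\{w_i^2,\,Tw_i\}.
\]

\begin{lemma}\label{lem:regret}
For $u\in\R^d_+$, let $q_t:=\langle v_t-v_{t-1},u-v_t\rangle_t$. Then
\[
\sum_{t=1}^Tq_t+\frac12\sum_{t=1}^T\|v_t-v_{t-1}\|_t^2\le3\Psi_T(u/y_0).
\]
\end{lemma}

\begin{proof}
Fix a coordinate and omit its index. Its contribution $\Sigma$ to the left-hand side can be written in two ways:
\begin{equation}\label{eq:two}
\Sigma=\sum_{t=1}^T\frac{(u-v_{t-1})^2-(u-v_t)^2}{2y_{t-1}^2}
=\sum_{t=1}^T\frac{v_{t-1}^2-v_t^2}{2y_{t-1}^2}+u\sum_{t=1}^T\frac{v_t-v_{t-1}}{y_{t-1}^2}.
\end{equation}
The sequence $y_t$ is nondecreasing. Summation by parts therefore gives
\[
\sum_{t=1}^T\frac{a_{t-1}-a_t}{y_{t-1}^2}\le\frac{a_0}{y_0^2}
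\]
for every nonnegative sequence $(a_t)$. Since $v_0=0$, the first expression in \eqref{eq:two} yields $\Sigma\le u^2/(2y_0^2)$. For the same reason, the first sum in the second expression is at most zero.

The trust region gives $v_t/T\le v_{t-1}/T+\eta y_{t-1}$. As $v_{t-1}/T\le y_{t-1}$ and $\eta\le1$, we have $y_t\le3y_{t-1}$. Using $v_t-v_{t-1}\le v_t=T(y_t-y_{t-1})$, we obtain
\[
\Sigma\le uT\sum_{t=1}^T\frac{y_t-y_{t-1}}{y_{t-1}^2}
\le3uT\sum_{t=1}^T\Big(\frac1{y_{t-1}}-\frac1{y_t}\Big)\le\frac{3Tu}{y_0}.
\]
Take the smaller of the two bounds and sum over the coordinates.
\end{proof}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} uses at most $T+2$ rounds of $\mathrm{poly}(d,T,1/\epsilon)$ value queries. For every admissible $F$ and every $u\in\X$ such that
\begin{equation}\label{eq:cond}
\Psi_T\Big(\frac{u}{\epsilon c}\Big)\le\frac{\epsilon^4T^3}{36\ln(2d)},
\end{equation}
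its output satisfies $\E F(\hat x)\ge(1-1/e-14\epsilon)F(\epsilon c+u)$.
\end{theorem}

\begin{proof}
By \eqref{eq:scale} and \eqref{eq:center}, we have $\epsilon F(c)\le F(\epsilon c+u)\le2dF(c)$. This settles the case $F(c)=0$. Otherwise one of the levels satisfies $F(y_0+u)\le V\le2F(y_0+u)$, and we follow the run with this level. With probability at least $1-\epsilon$, the conclusion of Lemma~\ref{lem:step} holds for every $t$. Assume that it does.

Write $g_t:=\nabla G(y_t)\ge0$ and $\Delta_t:=G(y_0+u)-G(y_t)\le1$. Up-concavity and monotonicity give
\begin{equation}\label{eq:up}
g_t^\top v_t\le T(\Delta_{t-1}-\Delta_t),\qquad
g_t^\top u\ge G(y_t+u)-G(y_t)\ge\Delta_t.
\end{equation}
In particular, $\sum_tg_t^\top v_t\le T(G(y_T)-G(y_0))\le T$. Condition \eqref{eq:cond} says that $3\Psi_T(u/y_0)\le D$, so Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^Tq_t+\frac12\sum_{t=1}^T\|v_t-v_{t-1}\|_t^2\le D.
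\end{equation}

We first show that the trust region is rarely active. Let $\chi_t=1$ if $\|v_t-v_{t-1}\|_t=\eta T$, and let $\chi_t=0$ otherwise. For every $t$,
\begin{equation}\label{eq:qlow}
\mu q_t\ge-\omega_t(g_t^\top v_t+\epsilon).
\end{equation}
This is clear if $q_t\ge0$. If $q_t<0$, it follows from \eqref{eq:kkt}, because $\nu_tq_t\le0$ and $g_t^\top u\ge0$. Summing \eqref{eq:qlow} gives $-\sum_tq_t\le2T/\mu=2D/\epsilon$. Hence \eqref{eq:budget} implies
\[
\frac{\eta^2T^2}{2}\sum_{t=1}^T\chi_t\le\frac{3D}{\epsilon},
\qquad\text{that is,}\qquad\sum_{t=1}^T\chi_t\le\epsilon T.
\]

Next, for every $t$,
\[
\omega_tg_t^\top v_t\ge\omega_t\Delta_t-\mu q_t-\epsilon-\chi_t.
\]
If $\chi_t=0$, this follows from \eqref{eq:kkt} with $\nu_t=0$ and the second part of \eqref{eq:up}. If $\chi_t=1$, it follows from \eqref{eq:qlow} and $\omega_t\Delta_t\le1$. Combining it with the first part of \eqref{eq:up} and with $\omega_{t+1}=(1+1/T)\omega_t$, we obtain
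\[
\omega_{t+1}\Delta_t-\omega_t\Delta_{t-1}\le\frac{\mu q_t+\epsilon+\chi_t}{T}.
\]
We sum over $t$ and use $\mu\sum_tq_t\le\mu D=\epsilon T$. This yields $\Delta_T\le\omega_1\Delta_0+3\epsilon$. Since $\omega_1\le(1+1/T)/e\le1/e+\epsilon$ and $0\le\Delta_0\le G(y_0+u)\le1$, it follows that
\[
G(y_T)\ge(1-1/e)G(y_0+u)-4\epsilon.
\]
By Lemma~\ref{lem:smooth}(a) and the choice of $V$,
\[
F(y_T)\ge(1-1/e)F(y_0+u)-6\epsilon V\ge(1-1/e-12\epsilon)F(y_0+u).
\]
By \eqref{eq:scale}, dividing $y_T$ by $1+\epsilon$ lowers this ratio by at most $\epsilon$. The failure event lowers its expectation by at most another $\epsilon$.
\end{proof}

By \eqref{eq:center}, every $u\in\X$ satisfies $\Psi_T(u/(\epsilon c))\le Td/\epsilon$. Thus \eqref{eq:cond} holds on all of $\X$ once $T\ge6\epsilon^{-5/2}\sqrt{d\ln(2d)}$. Rescaling $\epsilon$ gives the following guarantee.

\begin{corollary}\label{cor:general}
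Over every constraint set $\X$, the ratio $1-1/e-\epsilon$ is attainable in $O(\epsilon^{-5/2}\sqrt{d\log d})$ rounds of $\mathrm{poly}(d,1/\epsilon)$ value queries.
\end{corollary}

\section{Optimality over symmetric sets.}

We now show that both terms in $\Psi_T$ are necessary. We use the Dvoretzky--Kiefer--Wolfowitz inequality in Massart's form \cite{massart}. It states that the empirical distribution function $\widehat P$ of $b$ independent samples from a distribution function $P$ satisfies
\[
\Pr\Big[\sup_s|\widehat P(s)-P(s)|>\kappa\Big]\le2e^{-2b\kappa^2}.
\]

\begin{lemma}\label{lem:block}
Let $z\in\R^d_+$ be nonzero, let $b$ be even, and let $0<\kappa\le1/4$. Draw $J_1,\dots,J_b$ independently and uniformly from $[d]$. Let $\phi(z)$ be the average of the $b/2$ smallest numbers among $z_{J_1},\dots,z_{J_b}$. There is a number $\phi_*(z)\le\bar z$, depending only on $z$, such that $|\phi(z)-\phi_*(z)|\le8\kappa\bar z$ with probability at least $1-2e^{-2b\kappa^2}$.
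\end{lemma}

\begin{proof}
Let $P$ be the distribution function of $z_{J_1}$, and let $\widehat P$ be its empirical version. Then $\phi(z)=\int_0^\infty(1-2\widehat P(s))_+\,ds$. Define
\[
\phi_*(z):=\int_0^\infty(1-2P(s))_+\,ds\le\int_0^\infty(1-P(s))\,ds=\bar z.
\]
Suppose that $\sup_s|\widehat P(s)-P(s)|\le\kappa$. For $s\ge4\bar z$, Markov's inequality gives $P(s)\ge3/4$, so both integrands vanish. For smaller $s$ they differ by at most $2\kappa$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C\ge1$ with the following property. Let $\X$ be symmetric, let $r,N\ge1$ and $j\in[d]$, and put $L:=\ln\big(2d(r+1)(rN+1)\big)$. For every $(r,N)$-algorithm with a local oracle, there is an admissible $F$ such that
\[
\frac{\E F(\hat x)}{\OPT}\le C\Big(1+\sqrt{\frac{r^3L}{j}}+\frac{r^2L}{j}\Big)\frac{\lambda_d}{\lambda_j}.
\]
The function $F$ can be chosen as a minimum of finitely many affine functions with nonnegative coefficients, and the oracle may then also report the active ones. Alternatively, $F$ can be chosen concave and infinitely differentiable with a Lipschitz gradient.
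\end{theorem}

\begin{proof}
Let $n=r+1$, let $b$ be the smallest even integer with $b\ge\max\{j/n,8L\}$, and let $\kappa=\sqrt{L/(2b)}\le1/4$. Draw $n$ independent blocks of $b$ indices, and let $\phi_1,\dots,\phi_n$ be the corresponding functions from Lemma~\ref{lem:block}. With $z=x+\lambda_d\one$, define
\[
\psi_i(x):=\phi_i(z)+17\kappa i\,\bar z,\qquad
F_\ell(x):=\min_{i\le\ell}\psi_i(x),\qquad F:=F_n.
\]
Each $\phi_i$ is a minimum of finitely many averages of coordinates. Hence $F$ has the first form stated in the theorem and is admissible. The blocks contain at most $nb$ coordinates, and $nb\ge j$. By \eqref{eq:sym}, some point of $\X$ equals $j\lambda_j/(nb)$ on all of these coordinates. Therefore
\begin{equation}\label{eq:optlow}
\OPT\ge\frac{j\lambda_j}{nb}+\lambda_d.
\end{equation}

Fix the random bits of the algorithm. Consider a simulated run in which round $\ell$ is answered according to $F_\ell$, and regard the output as a single query in round $n$. The queries of round $\ell$ depend only on blocks $1,\dots,\ell-1$. By Lemma~\ref{lem:block} and a union bound, the following holds with probability at least $1-2n(rN+1)e^{-L}=1-1/d$:
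\[
|\phi_i(z)-\phi_*(z)|\le8\kappa\bar z
\quad\text{for every $\ell$, every query $x$ of round $\ell$, and every $i\ge\ell$.}
\]
On this event, every query $x$ of round $\ell$ satisfies
\begin{equation}\label{eq:gap}
\psi_i(x)-\psi_\ell(x)\ge\kappa\bar z\ge\kappa\lambda_d\qquad(i>\ell).
\end{equation}
Thus $F=F_\ell$ near $x$, and no affine function from a later block is active at $x$. By induction on $\ell$, the true run coincides with the simulated run. At the output, \eqref{eq:sym} gives $\bar z\le2\lambda_d$, so
\[
F(\hat x)\le\psi_n(\hat x)\le2(1+25\kappa n)\lambda_d.
\]
Averaging over the blocks and the random bits, we find an instance with
\begin{equation}\label{eq:ratio}
\frac{\E F(\hat x)}{\OPT}\le3(1+25\kappa n)\frac{nb}{j}\cdot\frac{\lambda_d}{\lambda_j}+\frac1d.
\end{equation}
If $j\ge8Ln$, then $nb/j\le2$ and $\kappa n\le\sqrt{n^3L/j}$. Otherwise $nb/j\le16Ln/j$ and $1+25\kappa n\le8n$. Since $n\le2r$ and $1/d\le\lambda_d/\lambda_j$, the claimed bound follows in both cases.

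For the smooth version, note that each $\psi_i$ is defined on all of $\R^d$ and is $(1+17\kappa n)$-Lipschitz in $\ell_\infty$. Let $\delta=\kappa\lambda_d/(4(1+17\kappa n))$. Convolve every $F_\ell$ with the same smooth probability density supported in $[-\delta,\delta]^d$. The resulting functions are concave, monotone and infinitely differentiable, with Lipschitz gradients. Their values differ from the original ones by at most $\kappa\lambda_d/4$. They are therefore nonnegative on $\R^d_+$, where $F_\ell\ge\lambda_d$.

By \eqref{eq:gap}, $F=F_\ell$ at all points within $\ell_\infty$-distance $2\delta$ of a query of round $\ell$. So the convolutions agree near that query, and the simulation argument still applies. The change in values is absorbed by the term $\lambda_d$ in \eqref{eq:optlow} and the factor $3$ in \eqref{eq:ratio}.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:lower} combine to give our main result. Recall the definition of $A_\X$ in \eqref{eq:A}.

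\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $C'\ge1$ such that, for every symmetric $\X$, every $r\ge1$ and every $N\ge d^{C'}$,
\[
\frac{\min\{1,A_\X(r)\}}{C'\ln^2(2d)}\ \le\ \alpha_\X(r,N)\ \le\ C'\ln N\cdot\min\{1,A_\X(r)\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sym}, $A_\X(d)\ge1$. Both $A_\X$ and $\alpha_\X\le1$ are nondecreasing in $r$, so we may assume $r\le d$. Then $L=O(\ln N)$, and the second inequality follows from Theorem~\ref{thm:lower}.

For the first inequality, suppose first that $r<52$. Every $x\in\X$ satisfies $x\le\lambda_1\one$. By \eqref{eq:scale}, returning $c$ attains the ratio $\lambda_d/\lambda_1\ge A_\X(r)/(3r^2)$.

Now let $r\ge52$. Run Algorithm~\ref{alg} with $\epsilon=1/50$ and $T=r-2$, which takes at most $d^{C'}$ queries per round if $C'$ is large enough. Put
\[
a:=\min\{1,A_\X(T)\},\qquad\gamma:=\frac{\epsilon^5}{72(1+\ln d)\ln(2d)}.
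\]
Take any $x\in\X$, and relabel the coordinates so that $x_1\ge\dots\ge x_d$. Let $u:=(\gamma ax-\epsilon c)_+\in\X$ and $w:=u/(\epsilon c)$. From $x_j\le\lambda_j$, the definition of $A_\X(T)$ and $2\gamma\le\epsilon$, we obtain
\[
w_j\le\frac\gamma\epsilon\Big(\frac{T^{3/2}}{j^{1/2}}+\frac{T^2}{j}\Big).
\]
For $j\le T$, this gives $Tw_j\le(2\gamma/\epsilon)T^3/j$. For $j>T$, it gives $w_j^2\le(2\gamma/\epsilon)T^3/j$. Hence
\[
\Psi_T(w)\le\frac{2\gamma}{\epsilon}T^3(1+\ln d)=\frac{\epsilon^4T^3}{36\ln(2d)},
\]
which is \eqref{eq:cond}. Since $\epsilon c+u\ge\gamma ax$, Theorem~\ref{thm:alg} and \eqref{eq:scale} give $\E F(\hat x)\ge\gamma aF(x)/3$. Finally, $x$ was arbitrary and $A_\X(r)\le(r/T)^2A_\X(T)\le2A_\X(T)$.
\end{proof}

\section{Robust DR-submodular maximization.}

Both objectives in \eqref{eq:robust} are admissible, so Algorithm~\ref{alg} applies to them. Conversely, the non-smooth instances of Theorem~\ref{thm:lower} are robust DR-submodular objectives. The bounds of Theorem~\ref{thm:tradeoff} therefore also hold for the robust problem with a worst-case oracle. The lower bound does not concern the case in which a short list of scenarios is given and all of them can be evaluated.

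\subsection{Cardinality and norm constraints.}

For an integer $k\in[d]$, let $\X_k:=\{x\in[0,1]^d:\one^\top x\le k\}$. Here $\lambda_j=\min\{1,k/j\}$, and the minimum in \eqref{eq:A} is attained at $j=k$. Thus
\[
A_{\X_k}(r)=\frac{k+k^{1/2}r^{3/2}+r^2}{d}.
\]
Up to logarithmic factors, the best ratio stays at $k/d$ for the first $k^{1/3}$ rounds. It then grows like $r^{3/2}$ until $r=k$, and like $r^2$ afterwards, until it reaches a constant. The next result shows that the ratio $1-1/e-\epsilon$ costs essentially no more than the ratio $1/2$.

\begin{corollary}\label{cor:examples}
There is an absolute constant $c_0>0$ such that the following holds for every fixed $\epsilon\in(0,1/10]$. With polynomially many queries per round, the number of rounds needed to attain the ratio $1-1/e-\epsilon$ is
\begin{enumerate}
\item[(a)] $\widetilde\Theta\big(\min\{d^{1/2},(d^2/k)^{1/3}\}\big)$ over $\X_k$, if $k\le c_0d$;
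\item[(b)] $\widetilde\Theta\big(d^{1/(1+\min\{p,2\})}\big)$ over $\{x\in\R^d_+:\|x\|_p\le1\}$, for fixed $p\in[1,\infty)$.
\end{enumerate}
The lower bounds already hold for the ratio $1/2$.
\end{corollary}

\begin{proof}
For the upper bounds, we verify \eqref{eq:cond} for all $u\in\X$ and then rescale $\epsilon$. For the lower bounds we may assume $r\le d$, so that $L=O(\log d)$ in Theorem~\ref{thm:lower}.

(a) We have $c=(k/d)\one$ and $\|u\|_2^2\le k$, so $\Psi_T(u/(\epsilon c))\le d^2/(\epsilon^2k)$. Hence $T\ge\epsilon^{-2}(36d^2\ln(2d)/k)^{1/3}$ suffices. Corollary~\ref{cor:general} gives the other upper bound. Conversely, Theorem~\ref{thm:lower} with $j=k$ shows that the ratio $1/2$ requires
\[
k+\sqrt{kr^3L}+r^2L\ge\frac{d}{2C}.
\]
With $c_0=1/(4C)$, this forces $r=\Omega\big(\min\{(d/L)^{1/2},(d^2/(kL))^{1/3}\}\big)$.

(b) Here $\lambda_j=j^{-1/p}$. Let $q=\min\{p,2\}$. The power mean inequality gives $\sum_i(u_i/c_i)^q\le d$. Also, $\min\{w^2,Tw\}\le w^qT^{2-q}$ for $w\ge0$. Thus $\Psi_T(u/(\epsilon c))\le\epsilon^{-2}dT^{2-q}$, and $T^{1+q}\ge36\epsilon^{-6}d\ln(2d)$ suffices.

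Conversely, suppose that the ratio $1/2$ is attained. If $p\le2$, Theorem~\ref{thm:lower} with $j=r$ gives $3CrL(r/d)^{1/p}\ge1/2$, so $r^{1+p}\ge d/(6CL)^p$. If $p>2$ and $d$ is large, take $j=\lfloor(6C)^{-p}d\rfloor$. Then $\sqrt{r^3L/j}+r^2L/j\ge2$, which implies $r^3\ge j/L$.
\end{proof}

\subsection{Wasserstein ambiguity.}

In Theorem~\ref{thm:lower}, the family of scenarios is hidden behind the oracle. In the Wasserstein model, the ambiguity set is known and $f$ is convex in $\xi$. We show that this structure does not remove the obstruction.

Take $Q=\delta_0$ on a Euclidean space $\Xi$. By Jensen's inequality, the second objective in \eqref{eq:robust} is then $F(x)=\min_{\|\xi\|_2\le\theta}f(x,\xi)$. We allow two kinds of queries. A \emph{worst-case query} at $x$ returns $F(x)$, a minimizer $\xi$ chosen by the oracle, and $\nabla_xf(x,\xi)$. A \emph{scenario query} at $(x,\xi)$, with $\|\xi\|_2\le\theta$, is answered by a local oracle for $f$.

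\begin{theorem}\label{thm:wass}
Let $r\le d$. For every $(r,N)$-algorithm over $\X_k$ using these queries, there is an instance with
\[
\frac{\E F(\hat x)}{\OPT}=O\Big(\frac{rk+r^2\log(dN)}{d}\Big).
\]
In this instance, $f$ is affine in $x$ with nonnegative coefficients and convex in $\xi$, and the dimension of $\Xi$ is polynomial in $r$ and $\log(dN)$.
\end{theorem}

\begin{proof}
Let $s=\lceil\log_2(d(rN+1))\rceil$, $n=3s(r+1)$ and $\tau=1/(4n)$. Let $m$ be the smallest integer with $2ne^{-m/(32n^3)}\le2^{-s}$, and put $\theta=\sqrt{nm}$. Write $\xi=(\xi^1,\dots,\xi^{n-1})$ with $\xi^i\in\R^m$. Draw $J_1,\dots,J_n\in[d]$ and $\sigma_1,\dots,\sigma_{n-1}\in\{\pm1\}^m$ independently and uniformly. Set $\pi_0=1$, $\pi_n=0$, and $\pi_i=\sigma_i^\top\xi^i/m$ for $0<i<n$. With $z=x+(k/d)\one$, define
\[
f(x,\xi):=\sum_{i=1}^n\Big[\frac{\bar z}{s}(\pi_i-\tau)_++z_{J_i}(\pi_{i-1}-\pi_i-2\tau)_+\Big].
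\]
This function has the stated form. The coefficients of the $z_{J_i}$ sum to at least $1-2\tau n=1/2$. Placing $\min\{1,k/n\}$ on the coordinates $J_i$ therefore shows that $\OPT\ge\frac12\min\{1,k/n\}$.

We next specify the worst-case oracle. Replacing each $\pi_i$ by $(\min_{0\le l\le i}\pi_l)_+$ increases no term of $f$. So the minimum over $\pi$ is attained on $\Pi:=\{1\ge\pi_1\ge\dots\ge\pi_{n-1}\ge0\}$. Each $\pi\in\Pi$ is realized by the scenario with blocks $\xi^i=\pi_i\sigma_i$, whose norm is at most $\theta$. The oracle returns this scenario for the minimizer $\pi\in\Pi$ of least Euclidean norm.

Fix $\ell\in[r]$ and put $h=3s\ell$. We give conditions under which an answer depends only on the pairs $(J_i,\sigma_i)$ with $i\le h$.

\emph{Worst-case queries.} Suppose that $z_{J_i}\le2\bar z$ for some $i\le h-2s$. We claim that every minimizer $\pi\in\Pi$ has $\pi_h\le\tau$. Otherwise, let $\delta=\pi_h-\tau>0$, and replace $\pi_l$ by $(\pi_l-\delta)_+$ for all $l\ge i$. The terms containing $\bar z$ decrease in total by at least $(h-i+1)\delta\bar z/s>2\delta\bar z$. Of the other terms only the $i$th can increase, and it does so by at most $\delta z_{J_i}\le2\delta\bar z$. This contradicts minimality.

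When $\pi\in\Pi$ and $\pi_h\le\tau$, all summands with index above $h$ vanish. Hence the minimizer of least norm has $\pi_l=0$ for $l>h$. It is therefore the minimizer of least norm of the first $h$ summands over $\{\pi\in\Pi:\pi_h\le\tau,\ \pi_l=0\text{ for }l>h\}$.

\emph{Scenario queries.} Suppose that $|\pi_l|<\tau$ for all $l>h-3s$. Then all summands with index above $h$ vanish near the query.

Now fix the random bits of the algorithm, and simulate a run in which round $\ell$ is answered by these truncated rules. The queries of round $\ell$ are independent of the pairs with index above $h-3s$. By Markov's inequality, each of the $s$ indices $i\in(h-3s,h-2s]$ independently satisfies $z_{J_i}\le2\bar z$ with probability at least $1/2$. By Hoeffding's inequality, each $l>h-3s$ satisfies
\[
\Pr[|\pi_l|\ge\tau]\le2e^{-\tau^2m^2/(2\theta^2)}=2e^{-m/(32n^3)}.
\]
Thus each query violates its condition with probability at most $2^{-s}$. Likewise, except with probability $2^{-s}$, the output satisfies $z_{J_i}\le2\bar z$ for some $i\le3sr+s$.

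All of these conditions hold together with probability at least $1-1/d$, and then the true and simulated runs coincide. At the output, take $\pi_l=1$ for $l<i$ and $\pi_l=0$ for $l\ge i$. This gives $F(\hat x)\le3(r+1)\bar z\le6(r+1)k/d$. Averaging, we find an instance with
\[
\frac{\E F(\hat x)}{\OPT}\le\frac{12(r+1)\max\{k,n\}+1}{d},
\]
which proves the theorem.
\end{proof}

For $k\le\sqrt d$ and polynomial $N$, a constant ratio thus requires $\Omega(\sqrt{d/\log d})$ rounds in the Wasserstein model. For fixed $\epsilon$, Corollary~\ref{cor:general} matches this within a factor $O(\log d)$.

\appendix
\section{Proofs from Section~\ref{sec:alg}.}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Monotonicity and up-concavity are preserved by truncation, by positive rescaling of the coordinates, and by expectation. The function $\Gamma(s):=G(e^s)$ is the convolution of a $[0,1]$-valued function with a Gaussian density, so it is infinitely differentiable.

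(a) By \eqref{eq:scale}, each of $F_V(y)$ and $F_V(ye^{\eta Z})$ is at least $e^{-\eta\|Z\|_\infty}$ times the other. Both lie in $[0,1]$, so they differ by at most $\eta\|Z\|_\infty$. Now use $\E\|Z\|_\infty\le\sqrt{2\ln(2d)}$.

(b) Let $s=\ln y$. Differentiating the Gaussian density gives
\[
\nabla\Gamma(s)=\eta^{-1}\E\big[F_V(ye^{\eta Z})Z\big],\qquad
\nabla^2\Gamma(s)=\eta^{-2}\E\big[F_V(ye^{\eta Z})(ZZ^\top-I)\big].
\]
Testing against unit vectors shows that $\|\nabla\Gamma\|_2\le1/\eta$ and $\|\nabla^2\Gamma\|\le2/\eta^2$. The chain rule gives $Y\nabla G=\nabla\Gamma$ and $Y\nabla^2G\,Y=\nabla^2\Gamma-\operatorname{diag}(\nabla\Gamma)$. The claim follows because $\eta\le1$.

(c) The exponential factor in $U$ is the density of $\mathcal N(h,I)$ with respect to $\mathcal N(0,I)$, and $be^{\eta h}=y$. Hence $\E U=\nabla\Gamma(s)$. A second change of measure gives
\[
\E\|U\|_2^2\le\eta^{-2}e^{\|h\|_2^2}\,\E\|Z+h\|_2^2\le\frac{e(d+1)}{\eta^2}\le\frac{6d}{\eta^2}.\qedhere
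\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $K$ be the feasible region of \eqref{eq:sub}. Write its objective as $\varphi-\rho$, where
\[
\varphi(v)=T\,G(y_{t-1}+v/T),\qquad\rho(v)=\frac{\mu}{2\omega_t}\|v-v_{t-1}\|_t^2.
\]
The norm dual to $\|\cdot\|_t$ is $\|g\|_{t,*}=\|y_{t-1}g\|_2$. Set
\[
\Lambda=\frac3{\eta^2},\qquad\delta=\frac{\epsilon^2}{26d},\qquad
M=\Big\lceil\frac{\Lambda T}{\delta^2}\Big\rceil,\qquad
B=\Big\lceil\frac{6dTM}{\epsilon\eta^2\delta^2}\Big\rceil.
\]
For $v\in K$, both $y=y_{t-1}+v/T$ and $b_t$ dominate $y_{t-1}$. By Lemma~\ref{lem:smooth}(b), $\nabla\varphi$ is therefore $\Lambda$-Lipschitz on $K$ with respect to these norms. Moreover,
\[
\|\ln(y/b_t)\|_2\le\|v-v_{t-1}\|_t/T\le\eta,
\]
so Lemma~\ref{lem:smooth}(c) applies throughout $K$ with $b=b_t$.

Query $M$ independent batches of $B$ points $b_te^{\eta Z}$, all in the same round. Start from $v^0=v_{t-1}$. For $i=0,\dots,M-1$, form an estimate $\hat g^i$ of $\nabla\varphi(v^i)$ by averaging $U/y$ over an unused batch, where $y=y_{t-1}+v^i/T$. Then let
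\[
v^{i+1}=\arg\max_{v\in K}\big\{(\hat g^i)^\top v-\Lambda\|v-v^i\|_t^2-\rho(v)\big\},
\qquad s_i=\|v^{i+1}-v^i\|_t.
\]
Stop and set $v_t=v^{i+1}$ as soon as $s_i\le4\delta/\Lambda$ or the batches run out.

Given the earlier rounds, each batch is independent of the point at which it is used. By Chebyshev's inequality and a union bound, all estimates satisfy $\|\hat g^i-\nabla\varphi(v^i)\|_{t,*}\le\delta$ with probability at least $1-\epsilon/T$. Assume that they do. Comparing $v^{i+1}$ with $v^i$ in the quadratic program and using the Lipschitz bound gives
\[
(\varphi-\rho)(v^{i+1})-(\varphi-\rho)(v^i)\ge\frac\Lambda2s_i^2-\delta s_i.
\]
The right-hand side exceeds $4\delta^2/\Lambda$ whenever $s_i>4\delta/\Lambda$. The objective starts at a nonnegative value and never exceeds $T$. Hence the procedure stops with $s_i\le4\delta/\Lambda$.

The point $v_{t-1}\in\X$ satisfies the trust-region constraint strictly. So this constraint has a Lagrange multiplier $\nu_t\ge0$ in the last quadratic program, and $\nu_t=0$ unless the constraint is active. The optimality condition states that, for all $u\in\X$,
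\[
(\hat g^i)^\top(u-v_t)\le2\Lambda\langle v_t-v^i,u-v_t\rangle_t
+\Big(\frac{\mu}{\omega_t}+\nu_t\Big)\langle v_t-v_{t-1},u-v_t\rangle_t.
\]
We have $\|\nabla G(y_t)-\hat g^i\|_{t,*}\le\delta+\Lambda s_i\le5\delta$ and $2\Lambda s_i\le8\delta$. By \eqref{eq:center} and $y_{t-1}\ge\epsilon c$, we also have $\|u-v_t\|_t\le2d/\epsilon$. The total error is at most $26\delta d/\epsilon=\epsilon$, which proves \eqref{eq:kkt}.
\end{proof}

\end{document}
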